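# COMPLEXITY BOUNDS FOR SATURATING NETWORKS WITHOUT CHAINING, VIA A RANDOM CHORD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the full parameter Rademacher bound for tanh networks with bounded pushforward density (Anonymous, 2027, Theorem 4.2). The oscillation of a Lipschitz function on a convex set is controlled by a single moment of its slope between two random points. We prove this by inspecting one extremal pair of points, and then bound the moment by expanding a power. The argument uses no covering numbers, concentration inequality, chaining or entropy integral. It recovers the bound with the explicit constant 26, and it needs only a second moment condition where the original proof implicitly assumes bounded inputs. A one-dimensional example shows that the bound is false without some condition on the input scale.

## 1 INTRODUCTION

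Rademacher complexity is a standard tool for studying generalization in deep networks. It has been bounded through weight norms (Bartlett et al., 2017), parameter counts (Li et al., 2018; Long & Sedghi, 2020), and Koopman operators (Hashimoto et al., 2024; 2026). For saturating activations, Anonymous (2027) replaces the divergent Jacobian factors of the Koopman approach by an upper bound $M$ on the density of the network output. The main result of that paper, its Theorem 4.2, concerns a tanh network of depth $L$ and width $d$ in which all $P=Ld^2$ weights are learned:

$$\mathfrak R_n(\mathcal F)\;\le\;B\sqrt{\frac{Mr}{n}}+\frac{C\,B\,L_\Phi\sqrt d\,L\,\rho^{L-1}R_\Theta\sqrt P}{\sqrt n}.\tag{1}$$

The first term is a second moment computation for one fixed network. The difficulty lies in the second term, which controls a supremum over the weights. A union bound over one net costs an extra factor of order $\sqrt{\log n}$. The standard way to remove it is to build nets at every scale, apply a maximal inequality at each, and sum along chains (Dudley, 1967). Anonymous (2027) takes this route, with McDiarmid's inequality to control the increments. The corresponding bound for general Lipschitz parametrizations also rests on Dudley's theorem (Long & Sedghi, 2020, Lemma 2.3).

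Dudley's theorem applies to arbitrary metric spaces. Here the weights may be taken to range over a convex set, and the Rademacher sum is a Lipschitz function of them for every choice of signs. *Is one scale enough in this situation?*

One scale is enough, provided that it is chosen after the signs are fixed. We take the two parameters at which the $\tfrac12$-Hölder ratio of the Rademacher sum is largest. Every chord with endpoints near these two is then steep, and convexity gives a lower bound on the probability that a random chord is of this kind. The supremum is thereby bounded by an average over chords, which can be exchanged with the average over signs.

The proofs, in Appendices B and C, use only compactness, the scaling of volume, and the triangle, Cauchy–Schwarz and Jensen inequalities. The chord inequality is of the type introduced by Garsia et al. (1970). Appendix A credits the ingredients and compares the argument with existing proofs.

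## 2 Problem Setup

**Networks.** We write $|\cdot|$ for the Euclidean norm and $T$ for the coordinatewise $\tanh$. For $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d\times d}$, set

$$f_\theta=T\circ W_L\circ\cdots\circ T\circ W_1,\qquad \|\theta\|=\max_l\|W_l\|_{\mathrm{op}},\qquad P=Ld^2 .$$

The parameter set $\Theta\subset\mathbb R^P$ is nonempty, satisfies $\|\theta\|\le\rho$ for all $\theta\in\Theta$, and lies in a $\|\cdot\|$-ball of radius $R_\Theta$ with arbitrary center. This includes the case of a Euclidean ball of that radius.

**Readout and density.** The feature map $\Phi=(\psi_1,\dots,\psi_r)$ is $L_\Phi$-Lipschitz on $(-1,1)^d$. Its components are orthonormal for Lebesgue measure on the output domain $\Omega$. For a random input $X$ and each $\theta\in\Theta$, the output $f_\theta(X)$ takes values in $\Omega$ and has a density $p_\theta\le M$. The hypothesis class and its complexity are

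$$\mathcal F=\{x\mapsto\langle a,\Phi(f_\theta(x))\rangle:\ |a|\le B,\ \theta\in\Theta\},\qquad \mathfrak R_n(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_ih(x_i).$$

Here the $x_i$ are copies of $X$, the $\epsilon_i$ are uniform signs, and all are independent.

**Input scale.** The original statement of (1) lists no condition on the size of $X$. Its proof uses $|x|\le\sqrt d$, because it applies the activation bound $|h_l|\le\sqrt d$ to the input $h_0=x$ (Anonymous, 2027, Appendix I.1, Step 1). We prove (1) under the weaker condition $\mathbb E|X|^2\le d$, which also admits standard Gaussian inputs. Section 4.2 shows that the condition cannot simply be dropped.

## 3 Oscillation and the Slope of a Random Chord

This section states the three estimates used in the proof. Section 3.1 reduces a supremum to an average over chords, and Section 3.2 treats one fixed chord.

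### 3.1 The Chord Inequality

Let $K\subset\mathbb R^P$ be compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$. Let $U,V$ be independent and uniform on $K$, with respect to volume in its affine hull. The *slope* of $F:K\to\mathbb R^r$ along the chord from $u$ to $v$ is

$$Q(u,v)=\frac{|F(u)-F(v)|}{\|u-v\|},\qquad Q(u,u)=0 .$$

**Lemma 3.1 (A random chord controls the oscillation).** *If $F$ is Lipschitz, then*

$$\max_{u,v\in K}|F(u)-F(v)|\;\le\;9D\,\big(\mathbb E\,Q(U,V)^{4P}\big)^{1/(4P)} .$$

The Lipschitz constant of $F$ does not appear, and the factor 9 depends on neither the dimension nor the norm. The exponent $4P$ makes the unknown scale cancel. If the extremal pair is at distance $s$, the lower bound on the slopes of nearby chords is proportional to $s^{-1/2}$. The lower bound on their probability is proportional to $s^{2P}$, whose $4P$-th root is $s^{1/2}$ (Appendix B.1).

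### 3.2 The Slope Along a Fixed Chord

For a fixed chord there is no supremum left, and two known estimates suffice. Their proofs are included in Appendix B.2.

**Lemma 3.2 (Khintchine's inequality).** *For $z_1,\dots,z_n\in\mathbb R^r$ and every integer $k\ge1$,*

$$\mathbb E_\epsilon\Big|\sum_i\epsilon_iz_i\Big|^{2k}\le\Big(k\sum_i|z_i|^2\Big)^k .$$

**Lemma 3.3 (Lipschitz dependence on the weights).** *If $\|\theta\|,\|\theta'\|\le\rho$, then for every $x\in\mathbb R^d$,*

$$|f_\theta(x)-f_{\theta'}(x)|\le L\rho^{L-1}|x|\,\|\theta-\theta'\| .$$

## 4 Complexity with All Weights Learned

Section 4.1 combines these estimates to obtain the complexity bound. Section 4.2 explains why the input scale has to enter it.

### 4.1 From Chords to the Rademacher Bound

**Theorem 4.1 (Full parameter bound with an explicit constant).** *In the setting of Section 2, for any input with a finite second moment,*

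$$\mathfrak R_n(\mathcal F)\;\le\;B\sqrt{\frac{Mr}{n}}+\frac{26\,B\,L_\Phi\sqrt{\mathbb E|X|^2}\;L\,\rho^{L-1}R_\Theta\sqrt P}{\sqrt n}.$$

*In particular, (1) holds with $C=26$ whenever $\mathbb E|X|^2\le d$.*

The proof applies Lemma 3.1 to the vector $F(\theta)=\sum_i\epsilon_i\Phi(f_\theta(x_i))$. The value of $F$ at one parameter gives the first term, and its oscillation gives the second. The factor $\sqrt P$ comes from Lemma 3.2 with $k=2P$ (Appendix C.1). The argument covers every $\rho>0$, whereas the step $\sum_l\rho^{L-l}\le L\rho^{L-1}$ in the original proof requires $\rho\ge1$ when $L\ge2$.

### 4.2 The Input Scale Cannot Be Omitted

**Proposition 4.2 (Failure for unnormalized inputs).** *If the size of $X$ is unrestricted, no universal constant $C$ makes (1) true, even for $d=L=r=1$.*

Enlarging the input and shrinking the weights by the same factor leaves the outputs of a one-layer network unchanged, while $R_\Theta$ tends to zero (Appendix C.2). A normalization such as the one used in the original proof must therefore be read as part of the theorem.

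## 5 Conclusion and Limitations

The full parameter bound follows from one extremal pair and one moment computation, with no loss in any parameter. The method relies on a finite-dimensional convex set of weights, so it does not replace chaining on general index sets. We have not optimized the constant. We have also kept the factor $\rho^{L-1}$ of (1), although for bounded losses covering arguments can move a large Lipschitz constant inside a logarithm (Long & Sedghi, 2020). As in the original theorem, the density bound $M$ is a hypothesis, and we do not study when it holds.

## AI USE STATEMENT

The text and proofs of this paper were produced by an AI system. They have not been formally verified.

## A RELATED WORK AND COMPARISON WITH EXISTING PROOFS

Table 1 lists the routes to the second term of (1) that are known to us, with the steps that a self-contained proof along each route must supply. All of them also need a Lipschitz estimate such as Lemma 3.3 and a moment or tail bound such as Lemma 3.2.

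Table 1: Ways to control the supremum over the weights.

| Route | Steps to be proved | Loss relative to (1) |
|---|---|---|
| One net | Covering bound, finite maximal inequality, choice of mesh | $\sqrt{\log n}$ |
| Vector contraction (Maurer, 2016), applied directly | Contraction theorem, passage from operator to Frobenius norm | $\sqrt d$, already for a fixed readout |
| Entropy integral (Long & Sedghi, 2020; Anonymous, 2027) | Covering bound, finite maximal inequality, chaining over all scales, evaluation of the integral | None |
| Majorizing measures (Bednorz, 2006a) | Volume bound, iteration over shrinking balls, evaluation of the integral | None |
| Gradient inequality (Bednorz, 2006b) | Sobolev inequality, then a bound on the dual norm of the random gradient, which is again a supremum over a $P$-dimensional ball | Depends on that bound |
| This paper | Volume bound, one triangle inequality at an extremal pair | None |

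The closest earlier idea is due to Garsia et al. (1970), who bound the oscillation of a path by a double integral of its increments and then take expectations. Lemma 3.1 is an inequality of that kind, and is also a form of the fractional Morrey embedding (Di Nezza et al., 2012, Theorem 8.2). We do not claim the inequality itself as new. The proofs in those references pass through a sequence of shrinking scales. Our function is already known to be Lipschitz, so its Hölder seminorm is finite and attained, and that sequence is unnecessary.

The individual devices also have precedents. Absorbing a fraction of a Hölder seminorm is standard in elliptic regularity (Gilbarg & Trudinger, 1983), and pairs that maximize a Hölder ratio are studied by Hynd & Seuffert (2018). Shrinking a convex set toward a maximizer, in order to compare a maximum with an average, appears in Blum & Kalai (1999). The pairing proof of Lemma 3.2 is classical. Lemma 3.3 is the usual perturbation estimate (Neyshabur et al., 2018; Long & Sedghi, 2020). The split at a reference parameter and the treatment of the density term follow Anonymous (2027). Our contribution is to combine these into a proof of (1) that uses a single scale.

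## B Proofs for Section 3

### B.1 Proof of Lemma 3.1 (chord inequality)

We may assume that $F$ is not constant. Since $F$ is Lipschitz, the ratio $|F(u)-F(v)|/\|u-v\|^{1/2}$, set to zero on the diagonal, is continuous on $K\times K$. Let $H>0$ be its maximum, attained at $(u_0,v_0)$, and put $s=\|u_0-v_0\|>0$.

Suppose that $u,v\in K$ lie within $s/16$ of $u_0,v_0$ respectively. Then $\|u-v\|\le 9s/8$, and the triangle inequality gives

$$|F(u)-F(v)|\ge H\sqrt s-2H\sqrt{s/16}=\tfrac12H\sqrt s,\qquad\text{so}\qquad Q(u,v)\ge\frac{4H}{9\sqrt s}.$$

Put $t=s/(16D)<1$. The set $u_0+t(K-u_0)$ lies in $K$ by convexity, lies within $s/16$ of $u_0$, and has relative volume $t^{\dim K}\ge t^P$. The same holds at $v_0$. Thus $(U,V)$ is a pair as above with probability at least $t^{2P}$, and

$$\big(\mathbb E\,Q(U,V)^{4P}\big)^{1/(4P)}\ge\sqrt t\cdot\frac{4H}{9\sqrt s}=\frac{H}{9\sqrt D}.$$

The lemma follows because $|F(u)-F(v)|\le H\sqrt D$ for all $u,v\in K$. □

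### B.2 Proofs of the estimates for a fixed chord

*Proof of Lemma 3.2.* Expand the left side as

$$\sum_{i_1,\dots,i_{2k}}\mathbb E[\epsilon_{i_1}\cdots\epsilon_{i_{2k}}]\,\langle z_{i_1},z_{i_2}\rangle\cdots\langle z_{i_{2k-1}},z_{i_{2k}}\rangle .$$

A term vanishes unless the $2k$ positions can be split into pairs carrying equal indices, and every term is at most $\prod_j|z_{i_j}|$. For a fixed pairing, these products sum to $(\sum_i|z_i|^2)^k$. The number of pairings is $1\cdot3\cdots(2k-1)$, which is at most $k^k$ because its $k$ factors have arithmetic mean $k$. □

*Proof of Lemma 3.3.* Let $h_l,h_l'$ be the outputs of layer $l$ under $\theta,\theta'$, with $h_0=h_0'=x$. Since $T$ is 1-Lipschitz and $T(0)=0$, we have $|h_l'|\le\rho^l|x|$ and

$$|h_l-h_l'|\le|W_l(h_{l-1}-h_{l-1}')|+|(W_l-W_l')h_{l-1}'|\le\rho\,|h_{l-1}-h_{l-1}'|+\rho^{l-1}|x|\,\|\theta-\theta'\| .$$

By induction, $|h_l-h_l'|\le l\rho^{l-1}|x|\,\|\theta-\theta'\|$. □

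## C Proofs for Section 4

### C.1 Proof of Theorem 4.1 (full parameter bound)

Let $K$ be the closed convex hull of $\Theta$. It is compact, its diameter is at most $2R_\Theta$, and $\|\theta\|\le\rho$ on $K$. Fix $\theta_0\in\Theta$ and the sample, and put

$$F(\theta)=\sum_{i=1}^n\epsilon_i\Phi(f_\theta(x_i))\quad(\theta\in K),\qquad \kappa=L_\Phi L\rho^{L-1}.$$

Maximizing over the readout $a$ gives

$$\mathfrak R_n(\mathcal F)=\frac Bn\,\mathbb E\sup_{\theta\in\Theta}|F(\theta)|\le\frac Bn\,\mathbb E|F(\theta_0)|+\frac Bn\,\mathbb E\max_{u,v\in K}|F(u)-F(v)|.\tag{2}$$

**Step 1: the reference point.** The signs are independent and the features have unit norm, so

$$\mathbb E|F(\theta_0)|^2=n\int_\Omega|\Phi(y)|^2p_{\theta_0}(y)\,dy\le nMr .$$

The first term on the right of (2) is therefore at most $B\sqrt{Mr/n}$. This is the only use of the density, so no density is needed at the points added by the convex hull.

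**Step 2: the oscillation.** If $K$ is a single point, the last term of (2) vanishes, so assume that it is not. By Lemma 3.3, the vectors $z_i=\Phi(f_u(x_i))-\Phi(f_v(x_i))$ satisfy $|z_i|\le\kappa|x_i|\,\|u-v\|$ for all $u,v\in K$. Hence $F$ is Lipschitz for every choice of signs, and Lemma 3.2 with $k=2P$ gives

$$\mathbb E_\epsilon\,Q(u,v)^{4P}\le\Big(2P\kappa^2\sum_i|x_i|^2\Big)^{2P}.$$

Apply Lemma 3.1 for each choice of signs, use Jensen's inequality, and exchange the two averages:

$$\mathbb E_\epsilon\max_{u,v\in K}|F(u)-F(v)|\le18R_\Theta\big(\mathbb E_{U,V}\mathbb E_\epsilon\,Q(U,V)^{4P}\big)^{1/(4P)}\le18R_\Theta\,\kappa\sqrt{2P\sum_i|x_i|^2}.$$

Finally, average over the sample using $\mathbb E\sqrt{\sum_i|x_i|^2}\le\sqrt{n\,\mathbb E|X|^2}$. Substituting into (2) proves the theorem, since $18\sqrt2<26$. □

**Remark C.1 (Explicit biases).** Section 2 uses the network of the original theorem, in which biases are regarded as part of the weights. One may instead write $h_l=T(W_l(h_{l-1},1))$ with $W_l\in\mathbb R^{d\times(d+1)}$. Every vector $(h_{l-1},1)$ has norm at most $(|x|^2+d+1)^{1/2}$. For $\rho\ge1$, the same recursion therefore proves Lemma 3.3 with this quantity in place of $|x|$. Its mean square is at most $3d$ when $\mathbb E|X|^2\le d$, and there are at most $2Ld^2$ parameters. So (1) holds in this case with $C=26\sqrt6$.

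### C.2 Proof of Proposition 4.2 (input scale)

Take $d=L=r=n=B=\rho=1$ and $\Omega=(-1,1)$. Let $\Phi(y)=\sqrt{3/8}\,(1+y)$, which has unit norm in $L^2(\Omega)$. Let $Y$ be uniform on $\Omega$, and for $0<\delta\le1$ set

$$X=\delta^{-1}\operatorname{arctanh}Y,\qquad\Theta=\{-\delta,\delta\},\qquad R_\Theta=\delta .$$

Then $f_{\pm\delta}(X)=\pm Y$, so the density hypothesis holds with $M=1/2$. For every $\delta$,

$$\mathfrak R_1(\mathcal F)=\sqrt{3/8}\;\mathbb E(1+|Y|)=\sqrt{27/32}.$$

The right side of (1) equals $\sqrt{1/2}+C\sqrt{3/8}\,\delta$, which is smaller than $\sqrt{27/32}$ once $\delta$ is small enough. □
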